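# Check now, act later: The optimal risk of live safeguards in finite changing worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

A safeguard that checks the world in one step and acts in a later step can be overtaken by an edit. We determine how well it can do without locks or conditional writes. The world ranges over a finite set and changes along a given relation, independently of the guard's random choices. In each round the guard reads one service or acts. It must act almost surely if the action eventually stays acceptable. We prove that the infimum, over such guards, of the worst-case probability of an unacceptable action equals the strength of the best *decoy*. A decoy is a random environment that looks always acceptable but remains dangerous after every observation history.

When any number of world steps may separate two rounds, this optimal risk is computable in polynomial time from explicit tables. For freely changing bits read $r$ at a time, it is twice the one-sided error of approximating the violation predicate by polynomials of degree $r$. When at most $k$ resources change per round, reading $k+1$ at a time allows arbitrarily small risk for every policy; for even $k$, reading $k$ does not. For general finite models, it is undecidable whether the optimal risk is zero or one, even with two services that together determine acceptability. The guards may have to wait a long time.

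## 1 Introduction

We borrow Oma and her passport renewal from Alglave and Cousot [1]. Suppose that her application may be submitted whenever one of two identity documents is attached. An agent can inspect one attachment per call, and Oma keeps replacing them. The agent sees the first document and submits, just after she has removed it. Checking again only moves the gap. Waiting for her to stop may mean waiting forever, even if some document is attached at every moment.

The semantics of justified reliance in [1] says when such an action is acceptable. It also constructs the most permissive sound guard from service observations [1, §11.3]. That guard sees all its services at once, in the very world in which the action takes place. The execution model, however, records one call per event and permits unrecorded world steps between events. As its authors note, soundness alone provides no liveness [1, §7.4].

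We ask what can be enforced when observations and actions are separate steps and the guard must eventually act. Certainty is then usually impossible, and deterministic guards fail completely. Randomised guards can often make failure arbitrarily unlikely. We characterise their power for every finite world model.

### 1.1 The results in brief

The *risk* of a guard is its worst-case probability of acting in an unacceptable world. A guard is *live* if it acts almost surely whenever the world eventually stays acceptable, whether or not it stops changing. The *optimal risk* $\rho$ is the infimum of the risks of live guards. No probability law is assumed for the environment. Except where stated, its path does not depend on the guard's random choices.

**Contributions.**

- *The exact risk.* Decoys are the only obstruction to live enforcement (Theorem 3.2). Above the decoy bound there is a finite certificate, which yields an explicit guard.
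- *Asynchronous worlds.* With arbitrarily many world steps between rounds, as in [1], linear programming computes $\rho$ in polynomial time from explicit tables. The resulting guards also withstand an environment that sees all earlier rounds (Theorem 4.1). On freely changing bits, the number that must be read atomically is a one-sided approximate degree. For $\rho\le1/3$, "all $n$ documents are attached" needs one bit per read, whereas "some document is attached" needs $\Theta(\sqrt n)$ (Corollary 4.2).
- *Bounded change.* If at most $k$ resources change per round, reads of $k+1$ resources give $\rho=0$ for every policy and any number of resources. This is sharp for even $k$ (Theorem 5.1).
- *Undecidability.* Without transitivity of the round-to-round relation, no algorithm separates $\rho=0$ from $\rho=1$ (Theorem 6.1). This holds with two services that are sufficient in the sense of [1].

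All proofs are in Appendix A.

## 2 Worlds, Guards, and Risk

### 2.1 Model of the World

Fix a proposed event. A *model* consists of:

- a finite set $W$ of worlds;
- a relation $E\subseteq W\times W$ under which every world has a successor;
- a finite nonempty set $S$ of services, each with an observation map $o_a$ on $W$;
- the set $A\subseteq W$ of worlds in which the event is acceptable.

In the terms of [1], $W$ is the supplied world set and $A$ is given by $\mathsf{AcceptOK}$. We assume that reads are permitted and have no effect on the world, and that $A$ is fixed while the proposal is pending. Put $b(w)=0$ for $w\in A$ and $b(w)=1$ otherwise.

A *path* is a sequence $\omega=w_0w_1\ldots$ with $(w_t,w_{t+1})\in E$. It may start anywhere. Let $\Omega$ be the space of paths, with the product topology, and let $B_t=\{\omega\mid w_t\notin A\}$.

### 2.2 Guards

In round $t$, a *guard* uses its earlier observations and private randomness to choose one of two operations. It either reads a service $a$ and receives $o_a(w_t)$, or acts in $w_t$ and stops. It can idle by ignoring a read. Let $\tau\in\mathbb N\cup\{\infty\}$ be the round in which it acts. Its *risk* is

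$$\sup_{\omega\in\Omega}\ \Pr\nolimits_\omega(\tau<\infty\text{ and }w_\tau\notin A).$$

A *progress set* is a nonempty closed set $L\subseteq\Omega$ that contains all suffixes of its members. A guard is *live for $L$* if it acts almost surely on every path with a suffix in $L$. Unless another set is named, we use the set $L_A$ of paths that stay in $A$, and assume it is nonempty.

Suppose that an acceptable world has both a self-loop and an unacceptable successor. On the constant path, a live guard acts in some round $t$ with positive probability. The environment can make its edit in that round. So no live guard has risk zero, and every deterministic live guard has risk one.

### 2.3 Histories

A *history* of length $t$ is a sequence $h=(a_0,v_0)\ldots(a_{t-1},v_{t-1})$ of services and possible answers. The paths consistent with it form the set

$$[h]=\{\omega\mid o_{a_j}(w_j)=v_j\text{ for all }j<t\}.$$

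The empty history is $\varnothing$. Two probability laws $\mu,\nu$ on paths are *indistinguishable* if $\mu[h]=\nu[h]$ for every $h$.

## 3 The Optimal Risk

### 3.1 Decoys

**Definition 3.1 (Decoy).** For $\varepsilon\ge0$, an *$\varepsilon$-decoy* for $L$ is a pair of indistinguishable laws $(\mu,\nu)$ such that $\mu(L)=1$ and

$$\nu([h]\cap B_{|h|})\ \ge\ \varepsilon\,\nu[h]\qquad\text{for every history }h.$$

Let $\rho(L)\in[0,1]$ be the supremum of the $\varepsilon$ for which a decoy exists. Write $\rho=\rho(L_A)$.

**Theorem 3.2 (Optimal risk).** For every finite model and progress set $L$:

(a) every guard that acts almost surely on each path of $L$ has risk at least $\rho(L)$;

(b) for every $\varepsilon>\rho(L)$, some guard is live for $L$ and has risk at most $\varepsilon$.

*Informally.* The guard must act under $\mu$, so it also acts under $\nu$, where no observation reveals a safe moment. Part (b) says that the environment has no better tactic. In particular, it gains nothing by behaving well until the guard is confident and then making an edit.

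> *For Oma:* Let two bits say which documents are attached, and let them change freely. Under $\mu$, each round is independently $01$ or $10$, with equal probability. Under $\nu$, it is $00$ or $11$. A read of one attachment returns a fresh fair bit in both cases. Every live guard therefore has risk at least $1/2$, although the two services together determine the whole world.

### 3.2 Certificates

**Definition 3.3 (Certificate).** An *$\varepsilon$-certificate* of length $T$ and margin $\gamma\in(0,1]$ consists of numbers $c_h\ge0$ and $d_h\in\mathbb R$, for $|h|<T$, with $\sum c_h\le1$, $\sum|d_h|\le1$ and $c_\varnothing\ge\gamma$. The functions

$$\ell(\omega)=\sum_h c_h\mathbf 1_{[h]}(\omega)\bigl(b(w_{|h|})-\varepsilon\bigr),\qquad p(\omega)=\sum_h d_h\mathbf 1_{[h]}(\omega)$$

must satisfy

$$\ell\le p\ \text{ on }\Omega,\qquad p\le-\gamma\ \text{ on }L.\tag{1}$$

**Lemma 3.4 (Finite certificates).** If $L$ has no $\varepsilon$-decoy, it has an $\varepsilon$-certificate.

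*Informally.* The weights $c_h$ describe when to act, and $\ell$ is the resulting risk in excess of the allowance $\varepsilon$. The guard cannot measure $\ell$. It can estimate the upper bound $p$, which is negative on the paths where progress is required.

### 3.3 The stake guard

Given a certificate and $\delta\in(0,1]$, put $\eta=\gamma/2$. The guard keeps a *stake* $q$, initially $q_0=\gamma\delta/4$, and works in blocks of $T$ rounds. To *try* a history is to make its reads from the start of the block and compare the answers. In each block, the guard chooses one of three alternatives.

- *Audit, with probability $1/2$.* Try $h$ with probability $|d_h|$. Let $X$ be the sign of $d_h$ if the answers match. Let $X=0$ if they do not, or if no history was chosen. Replace $q$ by $\min(1/2,\ q(1-\eta X))$.
- *Attempt, with probability $q$.* Try $h$ with probability $c_h$. If the answers match, act in round $|h|$ of the block.
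- *Idle,* with the remaining probability.

**Proposition 3.5 (Stake guard).** This guard is live for $L$ and has risk at most $\varepsilon+\delta$. On every path of $L$,

$$\mathbb E\,\tau\ \le\ \frac{8T}{\gamma^2}\Bigl(2+\ln\frac{2}{\gamma\delta}\Bigr).$$

*Informally.* The environment does not know whether a block is an audit or an attempt. A block that would make an attempt dangerous costs the guard, in expectation, a proportional part of its stake. The initial stake therefore bounds the total excess risk.

If every proposal in a run has $\rho=0$, we can give the $j$-th guard risk $\varepsilon2^{-j}$, for $j\ge1$. Its path may depend on everything that happened before it started. With probability at least $1-\varepsilon$, all admitted events of the infinite run are then acceptable. Under the acceptance adequacy of [1], they are also permitted by the policy.

### 3.4 Worlds that come to rest

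Following [1], call $S$ *sufficient* if worlds that agree on all services agree on membership in $A$. That condition turns out to characterise a weaker form of progress.

**Corollary 3.6 (Progress at rest).** Let $E$ be reflexive, and let $L$ consist of the constant paths in $A$. Then $\rho(L)=0$ if $S$ is sufficient, and $\rho(L)=1$ otherwise.

*Informally.* If the guard may wait until editing stops, the services selected in [1] allow arbitrarily small risk without any atomicity. The example above shows that they need not do so while editing continues.

## 4 Asynchronous Worlds

### 4.1 A linear programme

When any number of environment steps may separate two rounds, $E$ is reflexive and transitive. Call its strongly connected components simply *components*. For components $C,D$ with $C\cap A\ne\emptyset$, consider the linear programme

$$\begin{array}{ll}\text{maximise}&\beta(W\setminus A)\\ \text{over}&\text{distributions }\alpha\text{ on }C\cap A\text{ and }\beta\text{ on }D\\ \text{such that}&\text{each }o_a\text{ has the same law under }\alpha\text{ and }\beta.\end{array}\tag{2}$$

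Let $\lambda$ be the largest value of a feasible programme (2).

A *reactive* environment chooses $w_t$, subject to $E$, after seeing all the guard's random choices in rounds before $t$. Against it, liveness means that the following event has probability zero: the path eventually stays in $A$ and the guard never acts.

**Theorem 4.1 (Asynchronous risk).** If $E$ is reflexive and transitive, then $\rho=\lambda$. Given explicit tables and a rational bound greater than $\lambda$, one can compute in polynomial time both $\lambda$ and the parameters of a live guard whose risk meets the bound. Both guarantees of this guard hold against reactive environments.

*Informally.* In an asynchronous world, the best decoy draws a fresh world in every round, and only the guard's current choice needs to be secret.

### 4.2 How much must be read atomically

Let $W=\{0,1\}^n$ and $E=W\times W$. For $1\le r\le n$, provide one service for each set of $r$ coordinates, and write $\rho_r$ for the optimal risk.

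Let $e_r^+(b)$ be the least $e$ for which some real polynomial of degree at most $r$ lies in $[-e,e]$ where $b=0$ and is at least $1-e$ where $b=1$. The least degree that achieves a given $e$ is the *one-sided approximate degree* of $b$ [20].

**Corollary 4.2 (Atomicity and degree).** In this model, $\rho_r=2e_r^+(b)$ for every nonempty $A$. In particular:

(a) If $A$ is a conjunction of conditions on at most $r$ bits each, then $\rho_r=0$.

(b) If $A$ is the disjunction of the $n$ bits, the least $r$ with $\rho_r\le1/3$ is $\Theta(\sqrt n)$.

(c) For every $\zeta>0$, there are polynomial-size DNF policies of constant width for which $\rho_r\le1-2/n$ requires $r=\Omega(n^{1-\zeta})$.

*Informally.* Requirements can be checked separately, but alternative justifications need joint observation. A policy in (c) is just a list of readiness rules, each with a bounded number of signed premises.

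> *For Oma:* If both documents are required, single reads give $\rho=0$. If either will do, the polynomial $3/4-(x+y)/2$ has one-sided error $1/4$. The earlier lower bound of $1/2$ is therefore exact.

## 5 Bounded Rates of Change

The lower bounds of Section 4 let the environment rewrite everything between two reads. A bound on its speed changes the answer.

**Theorem 5.1 (One more read than edits).** Let $W\subseteq\Sigma^n$, with $\Sigma$ finite and $n>k$. Suppose that each step of $E$ changes at most $k$ coordinates.

(a) If every set of $k+1$ coordinates can be read by one service, then $\rho=0$ for every $A$ with $L_A\ne\emptyset$.

(b) For each even $k\ge2$, there is such a model whose services read all sets of $k$ coordinates and for which $\rho=1$.

*Informally.* The width of a read need only exceed the rate of change. It need not grow with the policy or the number of resources. The guard may never obtain a consistent snapshot, but a signed combination of inconsistent ones has the right expectation. The theorem does not assert a polynomial waiting time.

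> *For Oma:* Suppose that she changes at most one attachment per round. Let $u_t,v_t$ indicate that the respective documents are missing, so that $b(w_t)=u_tv_t$. Then $(u_0-u_1)(v_0-v_1)=0$, which gives
> $$b(w_0)+b(w_1)=u_0v_1+u_1v_0.$$
> Each term on the right needs only one read per round. A decoy must give these terms expectation zero, so here even single reads achieve $\rho=0$.

## 6 What Can Be Computed

For rational $\varepsilon$ and fixed $T$, the existence of a certificate for $L_A$ is, up to scaling, a finite linear feasibility problem. Searching over $T$ therefore finds a certificate whenever $\rho<\varepsilon$. In general the search cannot be made to terminate on the other inputs.

**Theorem 6.1 (Undecidability).** From a finite set of Wang tiles one can compute a finite model with reflexive $E$ and a sufficient set of two services, such that $\rho=1$ if the tiles tile the plane, and $\rho=0$ otherwise. Hence no algorithm distinguishes $\rho=0$ from $\rho=1$ on these models.

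*Informally.* Reading both services together would reveal acceptability immediately, and acceptability never changes along a path of these models. Yet it is undecidable whether reading one at a time is almost perfect or useless. It follows that no computable function of the model bounds the length of a shortest $1/2$-certificate when $\rho=0$.

## 7 Related Work

**Justified reliance.** The acceptance predicate, services, world steps and sufficiency condition come from Alglave and Cousot [1]. Their observation theorems concern a single world. Corollary 3.6 recovers their criterion as the case of progress at rest.

**Check-to-use races.** These races are classical in file systems [4] and have been studied for language-model agents [15]. Zheng et al. evaluate version checks and predicates applied at commit time [21]. They report unsafe writes when authorisation is checked outside the transaction, which is the situation modelled here. Atomic snapshots [2] rely on cooperating writers. Dean and Hu proposed a probabilistic defence for one file-system race [10]. Borisov et al. defeated it by synchronising with the victim [7], which shows why our assumption on what the environment sees matters.

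**Stopping against an adversary.** Stopping with a small probability that depends on a running score is the idea behind Blackwell and Ferguson's solution of the Big Match [5]. Drucker uses randomised stopping to pick a safe moment in a fully observed adversarial bit sequence [11]. Our multiplicative stake is a betting score in the sense of Shafer [19].

The closest general results are those of Coulomb [9] and of Rosenberg, Solan and Vieille [18]. They treat max-min values under imperfect monitoring through indistinguishable mixed actions. For $E=W\times W$, programme (2) is the counterpart of that principle, and we do not claim the principle as new. In those games the state is observed. In Theorem 3.2, the opponent controls a hidden state that restricts its later moves. Entire processes must then be compared, and Theorem 6.1 rules out any computable one-round formula.

**Polynomials and indistinguishability.** Bogdanov, Ishai, Viola and Williamson relate approximate degree to distributions that agree on every $r$ coordinates [6]. Corollary 4.2 combines a one-sided form of that duality with Theorem 4.1. Its degree bounds are due to Nisan and Szegedy [17] and Sherstov [20].

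**Observers and undecidability.** Cassez and Tripakis study diagnosis by observers that choose their sensors dynamically [8]. Kiefer and Sistla study monitors that distinguish two given hidden Markov chains [14]. Undecidability is known for the value-one problem of probabilistic automata [13] and for trace refinement of labelled Markov decision processes [12]. Our models contain no transition probabilities, and the guard cannot influence their state. The reduction uses Berger's theorem [3]. Its last step adapts the familiar construction of one-out-of-many from one-out-of-two oblivious transfer [16].

## 8 Conclusion

In a finite world that evolves independently of the guard's randomness, the unavoidable risk of acting on stale evidence is exactly the strength of the best decoy. It is computable by linear programming in the asynchronous case, vanishes when all reads one wider than the rate of change are available, and is uncomputable in general.

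The results concern risk and eventual progress for a supplied model. We have not determined optimal waiting times, whether reads of width $k$ suffice in Theorem 5.1 for odd $k$, or whether $\rho$ is computable with a single service.

## Appendix A. Proofs

We use two elementary facts. First,

$$-\ln(1-x)\le x+x^2\qquad(|x|\le1/2).\tag{3}$$

Second, suppose that a nonnegative process starts at $V$ and has conditional expected increment at most $-c<0$ until a stopping time. Then that time has expectation at most $V/c$. We call this the *drift bound*.

### A.1 The optimal risk

**Proof of Lemma 3.4 on finite certificates.** The pairs of laws $(\mu,\nu)$ with $\mu(L)=1$ form a convex, weakly compact set. The sets $[h]$ and $B_t$ are clopen, so each decoy condition defines a closed subset. By compactness, there is $T\ge1$ such that no pair satisfies all the conditions with $|h|<T$.

The vectors

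$$\Bigl(\mu[h]-\nu[h],\ \ \nu([h]\cap B_{|h|})-\varepsilon\nu[h]\Bigr)_{|h|<T}$$

therefore form a finite-dimensional compact convex set. It is disjoint from the closed cone of vectors whose first entries are zero and whose second entries are nonnegative. Strict separation gives a linear functional that is nonnegative on the cone and at most $-3$ on the set. Call its coefficients $(d_h,c_h)$. Then $c_h\ge0$.

Define $p$ and $\ell$ from these coefficients. Taking point masses for $\mu$ and $\nu$ gives

$$p(\omega)+\ell(\omega')-p(\omega')\le-3\qquad(\omega\in L,\ \omega'\in\Omega).$$

Changing $d_\varnothing$ adds a constant to $p$ and preserves this inequality. Choose it so that $\max_\Omega(\ell-p)=-1$. Then $p\le-2$ on $L$. Now add $1$ to $c_\varnothing$. This increases $\ell$ by at most $1$, so $\ell\le p$ still holds. Finally, multiply all coefficients by $\gamma=1/\max(\sum c_h,\sum|d_h|)$. ∎

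**Proof of Proposition 3.5 on the stake guard.** Fix a path, and let $\omega_j$ be its suffix from round $jT$. An audit in block $j$ has $|X|\le1$ and $\mathbb EX=p(\omega_j)$.

*Risk.* Let $Q_j$ be the stake at the start of block $j$, or $0$ if the guard has already acted. Let $Z_j=b(w_\tau)-\varepsilon$ if it acts in block $j$, and $Z_j=0$ otherwise. Let $\mathcal F_j$ describe its random choices before that block. Then

$$\mathbb E[Z_j\mid\mathcal F_j]=Q_j\,\ell(\omega_j)\le Q_j\,p(\omega_j).$$

Capping and acting can only decrease $Q_{j+1}$, so

$$\mathbb E[Q_{j+1}\mid\mathcal F_j]\le Q_j-\tfrac\eta2\,Q_j\,p(\omega_j).$$

Hence $\mathbb EZ_j\le\frac2\eta(\mathbb EQ_j-\mathbb EQ_{j+1})$. Summing over $j<N$ gives

$$\Pr(\tau<NT,\ w_\tau\notin A)-\varepsilon\Pr(\tau<NT)\le 2q_0/\eta=\delta.$$

Letting $N\to\infty$ bounds the risk by $\varepsilon+\delta$.

*Progress.* Put $V=8\gamma^{-2}\bigl(2+\ln\frac1{2q}\bigr)$ before the action, and $V=0$ after it. Consider a block with $\omega_j\in L$ that starts before the action.

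If $q\le1/3$, the cap is inactive. By (1) and (3), an audit changes $\ln(1/q)$ by at most $-\eta\gamma+\eta^2=-\gamma^2/4$ in expectation. Audits have probability $1/2$, and the other alternatives do not increase $V$. The expected change of $V$ is thus at most $-1$.

If $q>1/3$, an audit increases $\ln(1/q)$ by at most $\eta+\eta^2\le\gamma$. The guard acts with probability at least $qc_\varnothing\ge\gamma/3$, and acting decreases $V$ by at least $16/\gamma^2$. The expected change is at most $4/\gamma-16/(3\gamma)\le-1$.

On a path of $L$, the drift bound gives the stated estimate. On a path with a suffix in $L$, apply it from the first block that lies in that suffix. The stake there is positive, so the guard acts almost surely. ∎

**Proof of Theorem 3.2 on the optimal risk.** (a) Let $g(h)$ be the probability that the guard, when fed the answers in $h$, makes exactly the reads in $h$ and then acts. On a path $\omega$, it acts after $h$ with probability $g(h)\mathbf 1_{[h]}(\omega)$. For an $\varepsilon$-decoy $(\mu,\nu)$, progress on $L$ gives $\sum_hg(h)\mu[h]=1$. The probability of an unacceptable action, averaged over $\nu$, is

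$$\sum_hg(h)\,\nu([h]\cap B_{|h|})\ \ge\ \varepsilon\sum_hg(h)\,\nu[h]\ =\ \varepsilon.$$

The risk is at least this average.

(b) Choose $\varepsilon'\in(\rho(L),\varepsilon)$. Apply Lemma 3.4 to $\varepsilon'$, and then Proposition 3.5 with $\delta=\min(1,\varepsilon-\varepsilon')$. ∎

**Proof of Corollary 3.6 on progress at rest.** If $S$ is not sufficient, take an acceptable and an unacceptable world with the same observations. The two constant paths form a $1$-decoy.

Now let $S$ be sufficient and let $(\mu,\nu)$ be an $\varepsilon$-decoy. Under $\mu$, any two reads of the same service agree almost surely. The same therefore holds under $\nu$. Under either law, reading the services in turn thus returns $(o_a(w_0))_{a\in S}$. So this vector is $\nu$-almost surely that of an acceptable world. Sufficiency gives $\nu(B_0)=0$, and the condition for the empty history gives $\varepsilon=0$. ∎

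### A.2 Asynchronous worlds

**Proof of Theorem 4.1 on asynchronous risk.** Let $\alpha,\beta$ attain $\lambda$. Any two worlds of a component are related by $E$, so independent draws from $\alpha$, or from $\beta$, form paths. These two laws are a $\lambda$-decoy, and hence $\rho\ge\lambda$.

If $\lambda=1$, the guard that acts immediately completes the proof. Otherwise, fix rational $\varepsilon\in(\lambda,1]$ and $\delta\in(0,1]$. We construct a live guard with risk at most $\varepsilon+\delta$ against reactive environments. Theorem 3.2(a) then gives $\rho\le\lambda$.

*Tests.* Call a function of the form $\frac1{|S|}\sum_af_a(o_a(w))$ a *test*. Constants are tests. The dual of (2) is

$$\text{minimise }y\text{ over tests }p\text{ with }p\ge b\text{ on }D\text{ and }p\le y\text{ on }C\cap A.\tag{4}$$

It is always feasible, and it is unbounded below when (2) is infeasible. So each pair $(C,D)$ has a test satisfying its constraints with $y=\lambda$. Subtract $\varepsilon$ from these tests, and scale them by a common $\kappa\in(0,1]$ so that all $|f_a^{C,D}|\le1$. With $\gamma=\kappa(\varepsilon-\lambda)$, the resulting tests satisfy

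$$p_{C,D}\ge\kappa(b-\varepsilon)\ \text{ on }D,\qquad p_{C,D}\le-\gamma\ \text{ on }C\cap A.\tag{5}$$

All these numbers are obtained from polynomially many linear programmes of polynomial size.

*The guard.* Let $m$ be the number of components, $\eta=\gamma/2$, and $q_0=\delta\eta\kappa/(2m^2)$. Keep a stake $q_{C,D}$ for each pair, initially $q_0$, and put $s_C=\min_Dq_{C,D}$. In each round choose one of three alternatives:

- With probability $\sum_Cs_C\le1/2$, act.
- With probability $1/2$, read a uniformly random service $a$. On answer $v$, update all stakes simultaneously by
$$q_{C,D}\leftarrow\min\bigl(q_0,\ q_{C,D}-\eta\,s_C\,f_a^{C,D}(v)\bigr).$$
- Otherwise, idle.

The stakes remain positive.

*Risk.* Let $\mathcal F_t$ describe all earlier rounds together with $w_t$. Let $Q_t^D=\mathbf 1_{\tau\ge t}\sum_Cq_{C,D}$, using the stakes at the start of round $t$. Let $Z_t=\mathbf 1_{\tau=t}(b(w_t)-\varepsilon)$. When $w_t\in D$, (5) gives

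$$\mathbb E[Z_t\mid\mathcal F_t]\ \le\ \frac{\mathbf 1_{\tau\ge t}}\kappa\sum_Cs_C\,p_{C,D}(w_t)\ \le\ \frac2{\eta\kappa}\,\mathbb E[Q_t^D-Q_{t+1}^D\mid\mathcal F_t].$$

The rounds spent in $D$ form an interval. Thus $\sum_{t<N}\mathbf 1_{w_t\in D}(Q_t^D-Q_{t+1}^D)$ telescopes and is at most $mq_0$. Summing over $D$ gives $\sum_{t<N}\mathbb EZ_t\le2m^2q_0/(\eta\kappa)=\delta$. The risk is therefore at most $\varepsilon+\delta$.

*Progress.* Fix $C$, and put

$$\Phi=\sum_D\ln(q_0/q_{C,D})\ge0,\qquad u_D=s_C/q_{C,D}\le1,\qquad s_*=\gamma q_0/(12m).$$

Consider a read with $w_t\in C\cap A$. By (3), the $D$-term of $\Phi$ increases by at most $\gamma u_D$. If $q_{C,D}\le2q_0/3$, its cap is inactive, and (3) and (5) bound its expected change by $-u_D\gamma^2/4$.

Suppose that $s_C\le s_*$. A minimising $D$ contributes at most $-\gamma^2/4$. The terms with $q_{C,D}>2q_0/3$ contribute at most $m\gamma\cdot3s_*/(2q_0)=\gamma^2/8$ together. The remaining terms contribute at most zero. So a read changes $\Phi$ by at most $-\gamma^2/8$ in expectation.

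Suppose instead that $s_C>s_*$. Then the guard acts with probability at least $s_*$, and $\Phi$ increases by at most $m$.

Let $V=\Phi+(m+1)/s_*$ before the action and $V=0$ after it. In both cases, the expected change of $V$ in a round is at most $-\gamma^2/16$. By the drift bound, from any round onwards, the guard almost surely acts or the path leaves $C\cap A$. A path that eventually stays in $A$ eventually stays in some $C\cap A$. A countable union over components and starting rounds proves liveness. ∎

**Proof of Corollary 4.2 on atomicity and degree.** There is one component, and the tests are exactly the polynomials of degree at most $r$ on $\{0,1\}^n$. By (4), $\rho_r$ is the least $y$ for which such a polynomial $p$ lies in $[0,y]$ on $A$ and is at least $1$ elsewhere. Subtracting $y/2$ turns these conditions into those for one-sided error $y/2$, and conversely.

(a) Let $p$ count the violated conditions.

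(b) For each fixed error in $(0,1/2)$, pointwise approximation of OR, or of its negation $b$, has degree $\Theta(\sqrt n)$ [17]. An approximation with error $1/6$ gives $\rho_r\le1/3$. Conversely, if $p$ witnesses $\rho_r\le1/3$, then $p/p(0,\ldots,0)$ approximates $b$ pointwise within $1/3$.

(c) By [20, Theorem 1.4], there is a polynomial-size, constant-width CNF whose one-sided approximate degree at error $1/2-1/n$ is $\Omega(n^{1-\zeta})$. Take it as $b$. ∎

### A.3 Bounded rates of change

**Proof of Theorem 5.1 on reads and edits.** (a) Fix $v\in W$. For $I\subseteq\{1,\ldots,n\}$, let $F_{I,t}$ be the indicator that $w_t$ agrees with $v$ on $I$. Among any $k+1$ coordinates, one is unchanged between rounds $t$ and $t+1$. So on $\Omega$,

$$\prod_{i\in J_0}\bigl(F_{\{i\},t}-F_{\{i\},t+1}\bigr)=0\qquad(|J_0|=k+1).\tag{6}$$

Expanding (6) expresses $F_{J_0,t}$ as a linear combination of the products $F_{J',t}F_{J_0\setminus J',t+1}$ with $J'\subsetneq J_0$.

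We claim that, for nonempty $I$, the function $F_{I,t}$ is a linear combination of products

$$F_{J,t}\,F_{I\setminus J,t+1}\qquad(J\subseteq I,\ 1\le|J|\le k+1).$$

Start with $J=I$. Whenever a term has $|J|\ge k+2$, apply (6) to some $J_0\subset J$. This replaces $J$ by sets $(J\setminus J_0)\cup J'$, which are smaller and still nonempty. The process terminates, proving the claim.

Since $|I\setminus J|<|I|$, induction on $|I|$ now expresses $F_{\{1,\ldots,n\},0}$ as a linear combination of products $\prod_{t<n}F_{J_t,t}$ with every $|J_t|\le k+1$. Each such product is a sum of history indicators: in round $t$ read a service covering $J_t$, and sum over the consistent answers.

Indistinguishable laws therefore give the same probability to $w_0=v$, for every $v$. In a decoy, $\nu(B_0)=\mu(B_0)=0$, so $\varepsilon=0$.

(b) Take $W=\{0,1\}^{k+1}$. Let $E$ allow every change of at most $k$ bits, and let $A$ be the vectors of even parity. Two vectors of equal parity differ in an even number of bits, hence in at most $k$. Independent uniform even vectors therefore form a path, as do independent uniform odd vectors. Any $k$ coordinates are uniform under both laws, so they form a $1$-decoy. ∎

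### A.4 Undecidability

A Wang tile is a quadruple $(s,e,w,n)$ of south, east, west and north colours. A tiling by a finite set $\mathcal T$ colours the unit edges of $\mathbb Z^2$ so that every unit square belongs to $\mathcal T$. Existence of a tiling is undecidable [3]. By compactness, a tiling exists exactly when every $N\times N$ square can be tiled.

We first construct a model $M_8$ with eight services.

*Letters and moves.* Let $\Lambda$ contain a blank $\square$ and, for each colour $c$, the letters $(\mathsf H,c)$ and $(\mathsf V,c)$. They stand for coloured steps to the right and upwards. Define three relations on $\Lambda^2$.

- For $m\in\{\mathsf H,\mathsf V\}$, the relation $R_m$ takes any pair to any pair of the form $((m,c),\square)$.
- The relation $R_{\mathsf F}$ takes $((\mathsf H,s),(\mathsf V,e))$ to $((\mathsf V,w),(\mathsf H,n))$ whenever $(s,e,w,n)\in\mathcal T$. It fixes each pair whose directions are not $\mathsf H,\mathsf V$ in that order.

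*Worlds and services.* Put $K=2^{13}$ and $G=\mathbb Z_{|\Lambda|^2}\times\mathbb Z_K$, and identify $\Lambda^2$ with the first factor. A world is a tuple

$$(\theta,x,r,z^{\mathsf H},z^{\mathsf V},z^{\mathsf F})\in\{0,1\}\times\Lambda\times G^4.$$

It is acceptable when its *flag* $\theta$ is $0$. One service returns the letter $x$, and one returns the mask $r$. For each move $m$ and $i\in\{0,1\}$, service $(m,i)$ returns $z^m+(0,i\theta)$.

*Transitions.* For consecutive worlds, write $z^m_{t+1}-r_t=(y_t^m,\beta_t^m)$. A transition preserves the flag and must satisfy, for every $m$:

- if $\theta=0$ and $\beta_t^m=0$, then $y_t^m=(x_t,x_{t+1})$;
- if $\theta=1$, then $R_m$ takes $(x_t,x_{t+1})$ to $y_t^m$.

Every world has a successor, for instance one with a blank letter.

**Lemma A.1 (From laws to tilings).** Let $\mu$ and $\nu$ be laws on finite paths of $M_8$ with $2N+1$ worlds, with flags $0$ and $1$ respectively. If they agree on all histories of that length, then $\mathcal T$ tiles an $N\times N$ square.

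*Proof.* Reading only letters shows that the word $x_0\ldots x_{2N}$ has the same support $\mathcal D$ under both laws. Fix a word in $\mathcal D$, a position $t<2N$, and a move $m$. Choose a path of positive $\nu$-probability that carries this word, and let $y$ be its value of $y_t^m$. Then $y$ is an $R_m$-successor of the pair at positions $t,t+1$. We show that substituting $y$ for that pair gives a word in $\mathcal D$.

Let $U$ be the event that $y_t^m=y$ and that the letters outside $t,t+1$ agree with the fixed word. Read the mask in round $t$, service $(m,i)$ in round $t+1$, and letters in all other rounds. The choices $i=0$ and $i=1$ give

$$\mu(U,\ \beta_t^m=j)=\nu(U,\ \beta_t^m=j)=\nu(U,\ \beta_t^m=j-1)\qquad(j\in\mathbb Z_K).$$

Hence $\mu(U,\ \beta_t^m=0)=\nu(U)/K>0$. On this event, the transition rule for flag $0$ forces $(x_t,x_{t+1})=y$, as required.

Every move can thus be applied at every position without leaving $\mathcal D$. Start with any word. Apply $R_{\mathsf H}$ at $0,\ldots,N-1$ and then $R_{\mathsf V}$ at $N,\ldots,2N-1$. The resulting directions are $\mathsf H^N\mathsf V^N\square$, so the word colours the bottom and right sides of the square.

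Now sort the directions into $\mathsf V^N\mathsf H^N\square$ by $N^2$ applications of $R_{\mathsf F}$. Each application moves the lattice path across a new unit square. It colours the west and north edges of that square so that, with the existing south and east colours, they form a tile. Each edge is coloured once, so the result is a tiling. ∎

**Lemma A.2 (From tilings to laws).** If $\mathcal T$ tiles the plane, then $M_8$ has indistinguishable laws on infinite paths with flags $0$ and $1$.

*Proof.* The letters will describe a random walk on a fixed tiling, in which each blank hides a jump.

*Steps.* A step is $\mathsf H$, $\mathsf V$, or $\square_u$ for $u\in\mathbb Z^2$. Its displacement $\Delta$ is respectively $(1,0)$, $(0,1)$, or $u$. Give a step $s$ the probability $\pi(s)=c(1+|\Delta(s)|)^{-3}$, where $|\cdot|$ is the $\ell_1$ norm. The normalising constant satisfies

$$1/c=\tfrac54+\sum_{j\ge1}\frac{4j}{(1+j)^3}<4.$$

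For $m\in\{\mathsf H,\mathsf V\}$, let $\varphi_m$ send a pair of steps with total displacement $u$ to $(m,\square_{u-\Delta(m)})$. Let $\varphi_{\mathsf F}$ send $(\mathsf H,\mathsf V)$ to $(\mathsf V,\mathsf H)$ and fix all other pairs. Each map preserves total displacement. Let $\pi_m$ be the image of $\pi^2=\pi\otimes\pi$ under $\varphi_m$. We claim that

$$\pi_m\le K\pi^2\quad\text{pointwise}.\tag{7}$$

For $\mathsf F$, the ratio is at most $2$. For the other moves, note that one step has displacement $u$ with probability at most $2c(1+|u|)^{-3}$. If two displacements sum to $u$, one of them has norm at least $|u|/2$. The total is therefore $u$ with probability at most $32c(1+|u|)^{-3}$. The unique image pair with that total has $\pi^2$-mass at least $(c^2/64)(1+|u|)^{-3}$. The ratio is at most $2048/c<K$, which proves (7).

*Two couplings.* For each move $m$ and each flag, we define a joint law of an input pair of steps, an output pair $\xi$, and a label $\beta\in\mathbb Z_K$. For both flags:

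- the input has law $\pi^2$;
- $(\xi,\beta)$ has law $\pi_m\otimes\mathrm{Unif}(\mathbb Z_K)$;
- the input and $\xi$ have the same total displacement.

For flag $1$, let $\xi$ be the image of the input under $\varphi_m$, and draw $\beta$ independently.

For flag $0$, first put mass $\pi_m(\xi)/K$ on each triple $(\xi,\xi,0)$. By (7), the remaining input measure is nonnegative. The remaining output measure is supported on $\beta\ne0$. These two measures give equal mass to each total displacement, because $\pi^2$ and $\pi_m$ do. Couple them independently within each displacement class. In this coupling, $\beta=0$ implies that $\xi$ equals the input.

*The two laws.* Draw independent steps $s_0,s_1,\ldots$ from $\pi$ and walk from the origin. A unit step yields the letter recording its direction and the colour of the edge it traverses. A jump yields $\square$. This defines the letters $x_t$.

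Given the steps, draw each $(\xi_t^m,\beta_t^m)$ independently from the coupling for $m$ and the chosen flag, conditioned on the input $(s_t,s_{t+1})$. Let $y_t^m$ be the two letters obtained by following $\xi_t^m$ from the walk's position at time $t$. Draw all masks $r_t$ and the initial values $z_0^m$ independently and uniformly, and set $z_{t+1}^m=r_t+(y_t^m,\beta_t^m)$. The transition rules hold for either flag.

*Indistinguishability.* Fix a finite sequence of services. Call $t$ *opened* if the mask is read in round $t$ and some service $(m,i)$ is read in round $t+1$. The pairs $\{t,t+1\}$ for opened $t$ are disjoint.

A mask affects at most two answers, and it affects two only when its round is opened. Apart from independent uniform values, the answers therefore reveal only the letters read and, for each opened $t$, the pair $(y_t^m,\beta_t^m+i\theta)$.

Replace $(s_t,s_{t+1})$ by $\xi_t^m$ for each opened $t$, and attach the label $\beta_t^m+i\theta$. The new sequence consists of independent blocks. Single steps have law $\pi$, and labelled pairs have law $\pi_m\otimes\mathrm{Unif}(\mathbb Z_K)$. Its law is thus the same for both flags. The replacement preserves the position at the start of every block, and letters are read only outside the opened pairs. So the revealed data are the same function of this sequence for both flags. ∎

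**Proof of Theorem 6.1 on undecidability.** Index the services of $M_8$ by $a\in\{0,1\}^3$, and encode their answers injectively in a finite cyclic group. A world of the final model is a tuple $(w,j,\sigma,u)$. Here $w$ is a world of $M_8$, $j\in\{1,2,3\}$ is a phase, $u$ is a bit, and $\sigma$ is a table of shares with

$$\sigma_{a,1}+\sigma_{a,2}+\sigma_{a,3}=o_a(w)\qquad\text{for every }a.$$

The world is acceptable when the flag $\theta$ of $w$ is $0$. Service $i\in\{0,1\}$ returns

$$\bigl(j,\ (\sigma_{a,j})_{a:\,a_j=i},\ u\oplus i\theta\bigr).$$

The two services are sufficient, since their last bits sum to $\theta$. There are three kinds of transition:

- leave the world unchanged;
- advance a phase $j<3$, keeping $w$ and $\sigma$, with any $u$;
- pass from phase $3$ to phase $1$, with a successor of $w$, any shares for it, and any $u$.

*A tiling gives $\rho=1$.* Lift the laws of Lemma A.2 as follows. Start in phase $1$, advance in every round, and choose fresh uniform shares in each cycle and a fresh uniform $u$ in each round. Reading $i_1,i_2,i_3$ during a cycle reveals all three shares for $a=(i_1,i_2,i_3)$, and at most two for every other $a$. Apart from independent randomness, it thus reveals one answer of $M_8$. The lifted laws are indistinguishable, and so form a $1$-decoy.

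*No tiling gives $\rho=0$.* Choose $N$ such that the $N\times N$ square cannot be tiled, and put $T=2N+1$. Associate with each $T$-world path of $M_8$ its vector of indicators of histories of length $T$. By Lemma A.1, the convex hulls of these vectors for the two flags are disjoint. Constants are linear combinations of these indicators. Separation therefore gives a function

$$p=\sum_{|h|=T}d_h\mathbf 1_{[h]}$$

that is at most $-1$ for flag $0$ and at least $1$ for flag $1$. If $T$ independent uniform reads of $M_8$ produce the history $h$, then $8^Td_h$ is a bounded unbiased estimate of $p$.

Now fix any path of the final model, and read an independent uniformly random service in every round. The following rule recovers the flag almost surely from the infinite transcript.

If the phase is eventually constant, then so is the world. Both services are almost surely read infinitely often, and their eventual answers give the flag.

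Otherwise, keep the first read of each phase and discard an initial incomplete cycle. Each complete cycle yields the answer of an independent uniformly random service along a fixed path of $M_8$. Group the cycles into blocks of $T$ and average the estimates of $p$. By the strong law for independent bounded variables, the averages are almost surely eventually negative for flag $0$ and eventually positive for flag $1$.

For any decoy $(\mu,\nu)$, this random transcript has the same law under $\mu$ and $\nu$. Under $\mu$ the rule returns $0$ almost surely, so the flag is also $0$ almost surely under $\nu$. Thus $\nu(B_0)=0$, and $\rho=0$.

The construction is computable from $\mathcal T$, so Berger's theorem completes the proof. ∎
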